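# On the Convergence of No-Regret Dynamics in Information Retrieval Games with Ranked Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic publishers who minimize regret are known to reach an equilibrium when a search engine displays one document, drawn in proportion to a concave activation function. We ask what happens when the engine keeps drawing and displays a list. We prove that the induced games are socially-concave for every number of publishers exactly when users' attention is a convex function of the position. We also characterize the attention vectors under which all no-regret dynamics converge, and establish a dichotomy: either all induced games are monotone, or equilibria can be multiple and are PPAD-hard to approximate with a fixed number of publishers. For two slots with attention $1$ and $\theta$, we determine all three thresholds. Social concavity ends at $\theta=1/2$, convergence of all no-regret dynamics ends at $8/9$, and hardness begins beyond $(6+5\sqrt2)/14$. As an application, the DCG discount guarantees convergence, while the same discount cut after ten results is PPAD-hard with twelve publishers.

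## 1 Introduction

Search engines distribute exposure, and publishers edit their documents to obtain more of it. A designer who wants a predictable corpus must therefore ask whether this editing ever settles. Madmon, Pipano, Reinman and Tennenholtz (2025) gave a positive answer for *proportional ranking functions*. Each document receives a weight, obtained by applying an activation function to its distance from the query, and is ranked first with probability proportional to that weight. If the activation is concave, all no-regret dynamics converge to a Nash equilibrium.

In that model, only the first position has value. A results page has several positions, and a proportional ranking function comes with an obvious way to fill them: remove the selected document and draw again. Does the convergence guarantee survive the second draw?

**Our contribution.** We answer this question for arbitrary non-increasing attention over the positions. The induced games are always concave, but three stronger guarantees, all valid for one slot, come apart. We give a necessary and sufficient condition for each: social concavity (Theorem 1), convergence of all no-regret dynamics (Theorem 2), and uniqueness of the equilibrium (Theorem 3). The last condition also separates polynomial-time learnability from PPAD-hardness.

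For two slots with attention $(1,\theta)$, we solve the three conditions exactly (Theorem 4). In the table, "yes" means that the guarantee holds in every induced game, with any number of publishers, and $\theta^*=(6+5\sqrt2)/14\approx0.934$.

| Second slot | Socially-concave | All no-regret dynamics converge | Unique, efficiently learnable equilibrium |
|---|---|---|---|
| $0\le\theta\le 1/2$ | yes | yes | yes |
| $1/2<\theta\le 8/9$ | no | yes | yes |
| $8/9<\theta\le\theta^*$ | no | no | yes |
| $\theta^*<\theta\le1$ | no | no | no (PPAD-hard) |

The standard position discounts are convex, so they satisfy all three guarantees. Cutting the list at the end of a page can destroy all three (§5).

### 1.1 Related work

The closest work is Madmon et al. (2025), whose model we extend and whose convergence result rests on the socially-concave games of Even-Dar et al. (2009). Subsequent work on publishers' stability treats diversified rankings (Reinman et al., 2026) and generative search (Dekel et al., 2026), with better-response dynamics. Yao et al. (2023) bound the welfare of no-regret creators under top-$K$ recommendation. Our concern is convergence and its exact limits.

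Repeated proportional sampling is the model of Luce (1959) and Plackett (1975). With a single query, it is the nested lottery contest of Clark and Riis (1996). For such contests, Fu et al. (2022) established equilibrium existence, and we do not claim the concavity in Lemma 1 as new. Fu et al. (2023) gave sufficient conditions for uniqueness, including, to our recollection, a convexity requirement on the prizes. Those results concern one contest with scalar efforts. Here one document competes for many queries, and our conditions are also necessary.

Sandomirskiy and Wincelberg (2026) characterize games with a unique coarse correlated equilibrium, show that social concavity is not necessary for it, and apply this to two-player contests. The criterion in Theorem 2 is an inequality of their type, made uniform over all induced games. Our main work on it is deciding when it holds.

General concave games are PPAD-hard (Papadimitriou et al., 2023). We obtain hardness from *every* fixed attention vector that violates monotonicity. The reduction starts from Rubinstein (2018), written as a linear variational inequality as in Bernasconi et al. (2024). It uses the familiar idea of making players imitate one another (McLennan and Tourky, 2010).

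## 2 Preliminaries

**Game theory.** The players are $N=\{1,\dots,n\}$. Player $i$ has action set $X_i=[0,1]^k$ and utility $u_i$. A profile is an *$\varepsilon$-Nash equilibrium* ($\varepsilon$-NE) if no unilateral deviation gains more than $\varepsilon$. An NE is a $0$-NE.

**No-regret dynamics.** Along a sequence of profiles $x^{(t)}$, let
$$\mathrm{Reg}_i^T=\max_{x_i}\sum_{t\le T}\big[u_i(x_i,x_{-i}^{(t)})-u_i(x^{(t)})\big].$$
The sequence is a *no-regret dynamics* if $\limsup_T \mathrm{Reg}_i^T/T\le0$ for all $i$. It *converges* if, for every $\varepsilon>0$, its running average is eventually an $\varepsilon$-NE.

**Concave games.** A game is *concave* if each $u_i$ is concave in $x_i$. Continuous concave games on compact convex sets have an NE (Rosen, 1965). A game is *socially-concave* if some strictly positive combination of the utilities is concave and each $u_i$ is convex in $x_{-i}$. It is *strictly monotone* if
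$$\sum_i\langle\nabla_iu_i(x)-\nabla_iu_i(x'),\,x_i-x_i'\rangle<0\qquad\text{for }x\ne x'.$$
A strictly monotone game has a unique NE (Rosen, 1965). If its gradient field is $L$-Lipschitz, the $T$-th iterate of optimistic gradient dynamics with step size $1/(3L)$ is a $(\mathrm{poly}(n,k,L)/\sqrt T)$-NE (Cai et al., 2022).

## 3 The model

There are $n\ge3$ publishers. Publisher $i$ has an initial document $x_0^i\in[0,1]^k$ and a penalty factor $\lambda_i>0$. A query $x^*\in[0,1]^k$ is drawn from a demand distribution $P^*$.

Distances are measured by a semi-metric $d$ with values in $[0,1]$. We take $d$ to be $C^2$ and strictly convex in each argument, as is the normalized squared Euclidean distance. The activation $g:[0,1]\to\mathbb R_{++}$ is $C^2$, strictly decreasing and **concave**. Hence the *weight* $w_i=g(d(x_i,x^*))$ is concave in the document $x_i$.

The engine orders the documents by repeatedly drawing a remaining one with probability proportional to its weight. Position $K$ receives attention $\gamma_K$, where $\gamma_1\ge\dots\ge\gamma_n\ge0$ and $\gamma_1>\gamma_n$. The *drops* in attention are $\delta_K=\gamma_K-\gamma_{K+1}$, with $\delta_n=0$.

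**Definition 1.** Let $E_i(w)$ be the expected attention at the position of document $i$. A *$\gamma$-game* is any game as above, with utilities
$$u_i(x)=\mathbb E_{x^*\sim P^*}\big[E_i(w)\big]-\lambda_i\,d(x_i,x_0^i).$$

The vector $\gamma=(1,0,\dots,0)$ gives the games of Madmon et al. (2025). The function $E$ is invariant under scaling of $w$, and $\sum_iE_i$ is constant. For $w,y\in\mathbb R^n_{++}$, define
$$F_i=\frac{\partial E_i}{\partial w_i},\qquad J_{ij}=\frac{\partial F_i}{\partial w_j},\qquad \Theta(w,y)=\sum_i\big[E_i(y_i,w_{-i})-E_i(w)\big]+\langle F(y),w-y\rangle .$$
To interpret $\Theta$, suppose that weights are bought at the prices $F(y)$, which make $y$ an equilibrium. Then $\Theta(w,y)$ is the publishers' total regret for playing $w$ rather than $y$.

**Lemma 1.** *For $i\ne j$ we have $F_i>0$, $J_{ii}<0$ and $\partial E_i/\partial w_j<0$. Also, $J_{ij}\ne J_{ji}$ whenever $w_i\ne w_j$. In every $\gamma$-game, $u_i$ is strictly concave in $x_i$, and an NE exists.*

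All proofs appear in Appendix B.

## 4 Main results

We begin with the property on which the one-slot guarantee was built.

**Theorem 1.** *The following are equivalent:*

*I. The sequence $(n-K)\delta_K$, $K=1,\dots,n-1$, is non-increasing.*

*II. Every $\gamma$-game is socially-concave.*

*In particular, an infinite attention sequence induces socially-concave games for every $n$ if and only if it is convex.*

The proof represents the ranking as a race of exponential clocks. In that representation, the Hessian of $E_i$ involves only pairs of consecutive drops. When condition I fails, convergence is decided by $\Theta$.

**Theorem 2.** *The following are equivalent:*

*I. $\Theta(w,y)\ge0$ for all $w,y$.*

*II. Every no-regret dynamics in every $\gamma$-game converges.*

*Under these conditions, the fraction of rounds spent outside any given neighborhood of the NE tends to zero.*

Even when some no-regret dynamics fails, a well-chosen one may succeed. The next theorem determines when.

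**Theorem 3.** *The following are equivalent:*

*I. $\langle F(w)-F(y),w-y\rangle\le0$ for all $w,y$.*

*II. Every $\gamma$-game is strictly monotone.*

*III. Every $\gamma$-game has a unique NE.*

*If they hold, optimistic gradient dynamics reaches an $\varepsilon$-NE in $\mathrm{poly}(n,k,L,1/\varepsilon)$ rounds. If they fail, computing an $\varepsilon$-NE of a $\gamma$-game is PPAD-hard, even with a fixed linear activation and polynomially bounded $L$ and $1/\varepsilon$.*

In the hardness statement, $\gamma$ (hence $n$) is fixed and has polynomial-time computable entries. The semi-metric is given by a formula, and $P^*$ has finite support. The proof uses many queries to turn one violation of condition I into an incentive to imitate the other publishers in every coordinate. Their common action then has to solve an arbitrary polymatrix game.

The conditions are nested. Since $\sum_iE_i$ is constant,
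$$\Theta(w,y)=\sum_i\Big[E_i(y_i,w_{-i})-E_i(y)-\sum_{j\ne i}\partial_jE_i(y)(w_j-y_j)\Big].\tag{1}$$
This is non-negative when each $E_i$ is convex in $w_{-i}$, which is the case under Theorem 1. In turn, concavity in $w_i$ gives $\Theta(w,y)\le-\langle F(w)-F(y),w-y\rangle$.

In particular, one-slot games have a unique NE. Madmon et al. (2025) deduce this from strict concavity in each player's own action. Lemma 1 and Theorem 3 show that this property alone is insufficient, while confirming their conclusion.

Both inclusions are already strict with two slots.

**Theorem 4.** *Let $\gamma=(1,\theta,0,\dots,0)$ with $0\le\theta\le1$. The conditions of Theorems 1, 2 and 3 hold for every $n$ if and only if, respectively,*
$$\theta\le\frac12,\qquad\theta\le\frac89,\qquad\theta\le\theta^*=\frac{6+5\sqrt2}{14}.$$

For the last two thresholds, the critical configuration has two equally strong publishers and many very weak ones. The main difficulty is to show that no other configuration is worse. We split the relevant sum into one term per publisher, and prove that the term of any publisher holding at most half of the total weight is non-negative. A publisher holding more than half is compensated from the terms of the others.

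## 5 Comparison of attention models

Three standard attention models are the DCG discount (Järvelin and Kekäläinen, 2002), reciprocal rank, and the geometric discount (Moffat and Zobel, 2008). All three are convex.

**Corollary 1.** *Under each of these three discounts, every no-regret dynamics converges, for every concave activation and every number of publishers.*

Now suppose that the page ends after $K$ results. Its last two positions then contain a copy of the two-slot problem.

**Proposition 1.** *Suppose $\gamma_K>0=\gamma_{K+1}$, where $2\le K<n$. Put $m=n-K$ and $\rho=\gamma_K/(\gamma_{K-1}-\gamma_K)\in(0,\infty]$.*

*(a) If $\rho>8+1/m$, the conditions of Theorem 2 fail.*

*(b) If $\rho=\infty$ or $\rho^2-14\rho-1>(2+16\rho)/m$, the conditions of Theorem 3 fail.*

For sufficiently many publishers, this gives the following sufficient conditions for failure after a cut at $K\ge2$.

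| Attention at position $j\le K$ | No-regret dynamics can fail | PPAD-hard |
|---|---|---|
| DCG, $1/\log_2(1+j)$ | $K\ge5$ | $K\ge7$ |
| Reciprocal rank, $1/j$ | $K\ge10$ | $K\ge16$ |
| Geometric, $p^{j-1}$ | $p>8/9$ | $p>\theta^*$ |
| Equal slots | always | always |

Few publishers are needed in the basic cases. Two equal slots are hard with three publishers. DCG cut at ten has $\rho=\ln10/\ln1.1>24$, so (b) holds with twelve publishers.

**Restoring convergence.** A designer can change the effective attention vector by randomizing. Suppose there are $K$ equal slots and $n\ge2K$. Draw $2K$ documents, pair them uniformly at random, and display the earlier-drawn member of each pair. The $j$-th draw is displayed with probability $\max\{2K-j,0\}/(2K-1)$. This sequence is convex, so all three guarantees return and every slot is still filled.

## 6 Discussion

With one slot, a concave activation is enough to stabilize the ecosystem. With a list, the layout of the page also matters. Convex attention preserves every guarantee, whereas a nearly flat stretch followed by a cutoff can make equilibria intractable. Between these cases lie two distinct regimes: one in which all no-regret dynamics converge without social concavity, and one in which convergence depends on the learning algorithm. Appendix A describes the scope of these conclusions.

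## References

- M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. On the role of constraints in the complexity of min-max optimization. Preprint, 2024.
- Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- D. Clark, C. Riis. A multi-winner nested rent-seeking contest. *Public Choice*, 1996.
- S. Dekel, O. Madmon, M. Tennenholtz, O. Kurland. Learning dynamics of strategic publishers in generative AI ecosystems. arXiv:2607.25514, 2026.
- E. Even-Dar, Y. Mansour, U. Nadav. On the convergence of regret minimization dynamics in concave games. *STOC*, 2009.
- Q. Fu, Z. Wu, Y. Zhu. On equilibrium existence in generalized multi-prize nested lottery contests. *J. Economic Theory*, 2022.
- Q. Fu, Z. Wu, Y. Zhu. On equilibrium uniqueness in generalized multi-prize nested lottery contests. *Games and Economic Behavior*, 2023.
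- K. Järvelin, J. Kekäläinen. Cumulated gain-based evaluation of IR techniques. *ACM TOIS*, 2002.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- O. Madmon, I. Pipano, I. Reinman, M. Tennenholtz. On the convergence of no-regret dynamics in information retrieval games with proportional ranking functions. *ICLR*, 2025.
- A. McLennan, R. Tourky. Imitation games and computation. *Games and Economic Behavior*, 2010.
- A. Moffat, J. Zobel. Rank-biased precision for measurement of retrieval effectiveness. *ACM TOIS*, 2008.
- C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, M. Zampetakis. The computational complexity of multi-player concave games and Kakutani fixed points. *EC*, 2023.
- R. L. Plackett. The analysis of permutations. *Applied Statistics*, 1975.
- I. Reinman, O. Madmon, M. Tennenholtz, O. Kurland. Stability in competitive search with results diversification. arXiv:2606.10053, 2026.
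- J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.
- A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM J. Computing*, 2018.
- F. Sandomirskiy, B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.
- F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. How bad is top-$K$ recommendation under competing content creators? *ICML*, 2023.

## A Limitations

The positive results hold for every semi-metric and activation allowed in §3. The negative results use a purpose-built semi-metric and the activation $b-t$ with $b$ close to $1$. We do not claim that they hold for the squared Euclidean distance. Hardness is proved at inverse-polynomial accuracy.

The non-convergent dynamics in Theorem 2 are periodic plays with negative average regret. Full-information no-regret algorithms can generate them, by following the cycle and switching to a standard algorithm if regret becomes large. They need not arise from gradient methods.

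For more than two slots, the criteria of Theorems 2 and 3 are exact, but we have not reduced them to closed-form conditions on $\gamma$.

## B Proofs

### B.1 Proof of Lemma 1

Give the documents independent exponential clocks with rates $w_j$. By memorylessness, the order in which they ring has the law of the ranking. Let $R^{i}_t$ count the clocks other than $i$ that have rung by time $t$, and define $R_t^{ij}$ similarly. Then
$$E_i=\int_0^\infty w_ie^{-w_it}\,\mathbb E\big[\gamma_{1+R^i_t}\big]\,dt.\tag{2}$$
Put $\mu_{ij}(t)=e^{-(w_i+w_j)t}\,\mathbb E[\delta_{1+R_t^{ij}}]$. It is symmetric in $i,j$, and positive for $t>0$ because some drop is positive. Conditioning on clock $j$ and differentiating gives
$$\partial_jE_i=-w_i\int_0^\infty t\,\mu_{ij}\,dt<0.$$
Since $\sum_jE_j$ is constant, $F_i=\sum_{j\ne i}w_j\int t\mu_{ij}\,dt>0$. Differentiating these two formulas in $w_i$ gives
$$J_{ij}=-\int t(1-w_it)\mu_{ij}\,dt,\qquad J_{ii}=-\sum_{j\ne i}w_j\int t^2\mu_{ij}\,dt<0.$$
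Hence $J_{ij}-J_{ji}=(w_i-w_j)\int t^2\mu_{ij}\,dt$.

Finally, $E_i$ is increasing and concave in $w_i$, the weight is concave in $x_i$, and the penalty is strictly convex. So $u_i$ is strictly concave in $x_i$. ∎

### B.2 A realization lemma

All negative results use one construction. An *affine game of range $\Omega$* has actions $z_i\in[0,1]^m$, a random query $q$ from a finite set $Q$, affine maps $w_{iq}:[0,1]^m\to[1,\Omega]$, and utilities
$$U_i(z)=\mathbb E_q\,E_i\big(w_{1q}(z_1),\dots,w_{nq}(z_n)\big)-\langle c_i,z_i\rangle .$$
By scale invariance, any positive affine weights can be brought to this form. We ignore additive constants in $U_i$.

**Lemma 2.** *Fix $\gamma$, $\Omega$ and $1<b\le1+1/(4\Omega)$. For every affine game of range $\Omega$ and every $\zeta\in(0,1)$, there are a $\gamma$-game with activation $b-t$, compact convex sets $Z_i\subseteq X_i$, and affine maps $\iota_i:[0,1]^m\to Z_i$ and $\pi_i:X_i\to[0,1]^m$ with $\pi_i\iota_i=\mathrm{id}$, such that:*

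*(a) $|u_i(x)-U_i(\pi(x))|\le\zeta$ on $\prod_jZ_j$;*

*(b) if $x_i\notin Z_i$, replacing it by $\iota_i\pi_i(x_i)$ gains more than $\zeta/(4n+12)$, whatever the others play.*

*The construction time and the constant $L$ are polynomial in the size of the affine game, $\max_i\|c_i\|_\infty$ and $1/\zeta$.*

*Proof.* By reflecting coordinates, assume $c_i\ge0$.

*Documents.* A document is $x=(s,s',h)$, with $s,s'\in[0,1]^{n\times m}$ and $h\in[0,1]^Q$. Thus $k=2nm+|Q|$. Let $\iota_i(z)$ have rows $s_i=z$ and $s_i'=\mathbf 1-z$, all other rows zero, and $h=\mathbf 1$. Set
$$\pi_i(x)=s_i,\qquad x_0^i=\iota_i(0),\qquad\Delta_i(x)=\|x-\iota_i\pi_i(x)\|_1.$$

*Queries.* Query $q$ is placed at the point $x_q^*$ whose coordinates all equal $1$, except $h_q=0$. A non-negative affine function on the cube is a non-negative combination of the functions $z_l$ and $1-z_l$. So there is a linear form $W_q$ in $(s,s')$, with coefficients in $[0,\Omega]$, such that $1+W_q(\iota_i(z))=w_{iq}(z)$ for all $i,z$.

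*A non-smooth distance.* Let $M\ge\max\{1,\max_i\|c_i\|_\infty\}$, and give every publisher the penalty factor $\lambda=4Mk$. For $\xi\in[-1,1]^k$, define
$$\psi(\xi)=M\big(\|\xi_s+\xi_{s'}\|_1+\|\xi_h\|_1\big)+\sum_{j,l}c_{jl}|(\xi_s)_{jl}|,$$
$$\ell_q(\xi)=b-\frac{1+W_q(\mathbf 1+\xi)}{2\Omega}-2\big(1-(\xi_h)_q\big),$$
$$\phi_0(\xi)=\max\Big\{\psi(\xi)/\lambda,\ \max_q\ell_q(\xi),\ \max_q\ell_q(-\xi)\Big\}.$$
We have $0\le\psi/\lambda\le1/2$ and $\ell_q\le1-1/(4\Omega)$. Moreover, $\ell_q(\xi)\le0$ whenever $(\xi_h)_q\le1/2$. Hence $\phi_0$ is even, convex, zero at the origin, and takes values in $[0,1-1/(4\Omega)]$. It is $2$-Lipschitz in $\|\cdot\|_1$.

Use $\phi_0(x-x')$ as the distance for now. Weights lie in $[b-1,b]$, so every exposure is $\Lambda$-Lipschitz in each document, with $\Lambda$ depending only on $\gamma$ and $b$. Choose $M\ge2\Lambda$ as well.

At $\xi=\iota_i(z)-x_q^*$, the maximum is attained by $\ell_q(\xi)=b-w_{iq}(z)/(2\Omega)>1/2$. The weight is therefore $w_{iq}(z)/(2\Omega)$, which is the desired weight up to a common factor. For the penalty, direct substitution gives
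$$M\Delta_i(x)\le\psi(x-x_0^i)-\langle c_i,\pi_i(x)\rangle\le2M\Delta_i(x).$$
Also, $\lambda\phi_0(x-x_0^i)\ge\psi(x-x_0^i)$, with equality if $\Delta_i(x)\le1/2$.

Put $\zeta_0=\zeta/(n+3)$ and $Z_i=\{M\Delta_i\le\zeta_0\}$. The error in (a) is at most $(n/2+2)\zeta_0$. The gain in (b) is at least $(M-\Lambda)\Delta_i>\zeta_0/2$.

*Smoothing.* Replace every maximum, including $|t|=\max\{t,-t\}$, by $\nu\log\sum\exp(\cdot/\nu)$. Subtract the value at the origin and add $\nu\|\xi\|_2^2$. The result $\phi$ is smooth, even, strictly convex and zero at the origin, hence positive elsewhere. It is within $O(k\nu)$ of $\phi_0$.

For an inverse-polynomial $\nu$, the semi-metric $d(x,x')=\phi(x-x')$ is bounded by $1$ and changes each utility by at most $\zeta_0/8$. This preserves (a) and (b). The first two derivatives of $\phi$ are polynomially bounded. ∎

By (b), a best fixed action in hindsight lies in $Z_i$. By (a), embedding a sequence through $\iota$ therefore changes each regret by at most $2\zeta$ per round.

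### B.3 Proof of Theorem 1

Fix $i$. Let $A$ be the random set of opponents whose clocks have not rung by time $t$, and let $K=n-|A|$. For distinct opponents $j,l$, conditioning on their clocks gives
$$\partial_j^2\,\mathbb E\gamma_K=t^2\,\mathbb E[\mathbf 1_{j\in A}\,\delta_K],\qquad\partial_j\partial_l\,\mathbb E\gamma_K=t^2\,\mathbb E[\mathbf 1_{j,l\in A}(\delta_K-\delta_{K+1})].$$
By (2), the second derivative of $E_i$ in a direction $v$ with $v_i=0$ is
$$\int_0^\infty w_it^2e^{-w_it}\;\mathbb E\Big[(\delta_K-\delta_{K+1})\Big(\sum_{j\in A}v_j\Big)^2+\delta_{K+1}\sum_{j\in A}v_j^2\Big]dt,\tag{3}$$
where the bracket is zero for $A=\emptyset$.

**I ⟹ II.** By Cauchy–Schwarz, the bracket is at least
$$\frac{(n-K)\delta_K-(n-K-1)\delta_{K+1}}{n-K}\Big(\sum_{j\in A}v_j\Big)^2\ge0.$$
So $E_i$ is convex and decreasing in $w_{-i}$. Since weights are concave, $u_i$ is convex in $x_{-i}$. The sum of the utilities is a constant minus convex penalties, so it is concave.

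**II ⟹ I.** Suppose $(n-K)\delta_K<(n-K-1)\delta_{K+1}$ for some $K$. Set $w_i=1$. Send $K-1$ opponents' weights to infinity and the other $n-K$ to zero, and let $v$ be the indicator of the latter group. By dominated convergence, (3) tends to
$$2(n-K)\big[(n-K)\delta_K-(n-K-1)\delta_{K+1}\big]<0.$$
Thus $E_i$ violates midpoint convexity between some $w,w'$ with $w_i=w_i'$. Apply Lemma 2 to the one-query game with weights $w_j+z_j(w_j'-w_j)$ and no costs. For small $\zeta$, the violation persists in $u_i$.

Finally, $(n-K)\delta_K\ge(n-K-1)\delta_{K+1}$ holds for all $n$ exactly when $\delta_K\ge\delta_{K+1}$. ∎

### B.4 Proof of Theorem 2

**I ⟹ II.** Let $x^e$ be an NE and $x$ any profile. For a given query, let $y$ and $w$ be their respective weight vectors. Condition I, positivity of $F$ and concavity of the weights imply
$$\sum_i\big[E_i(y_i,w_{-i})-E_i(w)\big]\ge-\sum_iF_i(y)\langle\nabla w_i(x_i^e),x_i-x_i^e\rangle.$$
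Let $D(x)$ be the total penalty at $x$ minus its first-order approximation at $x^e$. It is continuous, and positive for $x\ne x^e$. Averaging over queries,
$$\sum_i\big[u_i(x_i^e,x_{-i})-u_i(x)\big]\ge D(x)-\sum_i\langle\nabla_iu_i(x^e),x_i-x_i^e\rangle\ge D(x).$$
The last step is the first-order condition at an NE. Hence $\sum_{t\le T}D(x^{(t)})\le\sum_i\mathrm{Reg}_i^T$. By compactness, only $o(T)$ rounds lie outside any given neighborhood of $x^e$. In particular, the average tends to $x^e$.

**II ⟹ I.** Suppose $\Theta(w,y)<0$. Consider the affine game with $m=1$ whose query is a uniform permutation $\sigma$ of $N$. Publisher $i$ has weight $y_{\sigma(i)}+z_i(w-y)_{\sigma(i)}$ and cost $z_i\langle F(y),w-y\rangle/n$.

Against opponents who all play $0$, her utility is strictly concave with derivative zero at $0$. Against opponents who all play $1$,
$$U_i(0,\mathbf 1)-U_i(1,\mathbf 1)=\Theta(w,y)/n<0.$$
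Consequently, for a small rational $p>0$,
$$\max_{t\in[0,1]}\Big\{(1-p)\big[U_i(t,\mathbf 0)-U_i(0,\mathbf 0)\big]+p\big[U_i(t,\mathbf 1)-U_i(1,\mathbf 1)\big]\Big\}<0.$$
Indeed, near $t=0$ the second bracket is negative and the first is non-positive. Elsewhere the first is bounded above by a negative constant.

A periodic play of $\mathbf 1$ with frequency $p$, and of $\mathbf 0$ otherwise, thus has negative limiting average regret. Its average tends to the interior point $p\mathbf 1$. If necessary, perturb the cost slopes slightly so that $\partial_iU_i(p\mathbf 1)\ne0$. Then $p\mathbf 1$ is not an NE, and the regrets are still negative. Both strict properties survive Lemma 2 for small $\zeta$. ∎

### B.5 Proof of Theorem 3

**I ⟹ II ⟹ III.** For a given query, let $w,w'$ be the weights of profiles $x,x'$. Concavity gives
$$\langle\nabla w_i(x_i),x_i-x_i'\rangle\le w_i-w_i'\le\langle\nabla w_i(x_i'),x_i-x_i'\rangle.$$
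Since $F>0$, this query contributes at most $\langle F(w)-F(w'),w-w'\rangle\le0$ to the monotonicity sum. The penalties contribute a strictly negative amount when $x\ne x'$. Uniqueness and the rate follow from the results quoted in §2.

Assume from now on that I fails. By the mean value theorem, $v^\top J(w)v>0$ for some $w,v$. This is an open condition, so we may take $w,v$ rational with $w_1\ne w_2$. Write $J=J(w)$, and let $J^\circ$ be its diagonal part.

**Simulating quadratic games.** Call a pair of $m\times m$ matrices *attainable* if it is a finite sum
$$(A,B)=\sum_C\omega_C\big(C^\top J^\circ C,\ C^\top(J-J^\circ)C\big),\qquad\omega_C\ge0,\quad C\in\mathbb R^{n\times m}.$$
The rows $C_a$ used below have $\ell_1$-norm bounded by a constant. For $h\in\mathbb R^m$, consider the game on $[0,1]^m$ with utilities
$$R_i(z)=\langle h,z_i\rangle+\tfrac12z_i^\top Az_i+z_i^\top B\bar z_{-i},$$
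where $\bar z_{-i}$ is the opponents' mean action.

Let $\omega=\sum_C\omega_C$. Form a query by drawing $C$ with probability $\omega_C/\omega$ and, independently, a uniform permutation $\sigma$. Give publisher $i$ the weight $w_{\sigma(i)}+\eta\langle C_{\sigma(i)},z_i\rangle$. For small $\eta$, the range of this affine game is bounded in terms of $w$ alone.

Expand her exposure to second order at $\eta=0$. After averaging over queries, the second-order terms involving $z_i$ equal
$$\frac{\eta^2}{n\omega}\Big(\tfrac12z_i^\top Az_i+z_i^\top B\bar z_{-i}\Big).$$
The term linear in $z_i$ can be set freely through $c_i$. We obtain
$$U_i(z)=\frac{\eta^2}{n\omega}\big(R_i(z)+O(\eta\omega)\big)+(\text{a function of }z_{-i}).\tag{4}$$

**III fails.** Take $m=1$ and $C=v$. Then $(A,B)=(-\alpha,\beta)$ with $\beta>\alpha>0$. With $h=(\alpha-\beta)/2$,
$$\partial_iR_i=\beta(\bar z_{-i}-\tfrac12)-\alpha(z_i-\tfrac12).$$
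Choose $t\in(\frac12,1)$ with $\beta(t-\frac12)>\alpha/2$. If all opponents play at least $t$, the action $1$ beats every action below $t$ by a fixed margin.

Take $\eta$ small, and then $\zeta$ small in Lemma 2. In the resulting $\gamma$-game, all best responses to profiles in
$$\prod_i\{x_i\in Z_i:\pi_i(x_i)\ge t\}$$
remain in this compact convex set. The game restricted to the set has an NE, which is therefore an NE of the whole game. The same argument with $\pi_i(x_i)\le1-t$ gives a second NE.

**Hardness.** Rubinstein (2018) proved that, for some constant $\varepsilon_0>0$, finding a mixed $\varepsilon_0$-NE of a two-action polymatrix game of degree three with bounded payoffs is PPAD-hard. Hence it is PPAD-hard, given $P\in\mathbb Q^{m\times m}$ and $h\in\mathbb Q^m$ with bounded entries, to find $\bar z\in[0,1]^m$ such that
$$(P\bar z+h)_l\,(t-\bar z_l)\le\varepsilon_0\qquad\text{for all }l\text{ and }t\in[0,1].\tag{5}$$

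We need two attainable pairs. Below, $e_l$ denotes a unit vector.

First, $(-I,I)$ is attainable. The matrix $C=ve_l^\top$ gives $(-\alpha,\beta)e_le_l^\top$, while $C=e_1e_l^\top$ gives $(J_{11},0)e_le_l^\top$. Since $\beta>\alpha$ and $J_{11}<0$, a positive combination gives $(-1,1)e_le_l^\top$. Now sum over $l$.

Second, some attainable $(A_0,B_0)$ satisfies $A_0+B_0=P$. Each $C$ contributes $C^\top JC$ to this sum.

- The choices $C=e_1e_l^\top\pm e_2e_{l'}^\top$ contribute the antisymmetric parts $\pm\frac12(J_{12}-J_{21})(e_le_{l'}^\top-e_{l'}e_l^\top)$. By Lemma 1, they can match the antisymmetric part of $P$.
- The choices $C=va^\top$ and $C=e_1a^\top$ contribute positive and negative multiples of $aa^\top$. With $a\in\{e_l,e_l+e_{l'}\}$, they correct the symmetric part.

This uses $O(m^2)$ matrices with polynomially bounded coefficients.

Put $f_i=h+A_0z_i+B_0\bar z_{-i}$. Let $S\ge1$ be a polynomial bound on the absolute entries of $A_0$ and of all $f_i$. Set $\mu=13S^2/\varepsilon_0$ and $(A,B)=(A_0-\mu I,B_0+\mu I)$. Writing $\bar z$ for the mean of all actions,
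$$G_i:=\nabla_iR_i=\mu(\bar z_{-i}-z_i)+f_i,\qquad\frac1n\sum_iG_i=P\bar z+h.$$

Let $z$ be an $\varepsilon_1$-NE of this quadratic game. Moving $z_{il}$ a fraction $\sqrt{\varepsilon_1}$ of the way to $t$ shows that
$$G_{il}(t-z_{il})\le(1+\mu+S)\sqrt{\varepsilon_1}\le S^2/\mu\tag{6}$$
for a suitable inverse-polynomial $\varepsilon_1$.

Fix $l$. Let $i$ and $j$ have the largest and smallest $l$-th coordinates, and let $\Delta$ be the difference. Apply (6) to each of them, with the other's coordinate as $t$, and add:
$$(\mu\Delta-2S)\Delta\le(G_{jl}-G_{il})\Delta\le2S^2/\mu.$$
Thus $\Delta\le3S/\mu$, and so $|G_{al}|\le4S$ for every publisher $a$. Averaging (6) over the publishers gives
$$(P\bar z+h)_l(t-\bar z_l)\le S^2/\mu+4S\Delta\le\varepsilon_0,$$
which is (5).

Finally, apply (4) and Lemma 2 with inverse-polynomial $\eta$ and $\zeta$. Rounding the data to polynomially many bits is absorbed in the errors. An $\varepsilon$-NE $x$ with $\varepsilon=\zeta/(4n+12)$ lies in $\prod_iZ_i$. Hence $\pi(x)$ is a $3\zeta$-NE of the affine game, and a $(3\zeta n\omega/\eta^2+O(\eta\omega))$-NE of the quadratic game. We choose $\eta$ and then $\zeta$ to make this at most $\varepsilon_1$. ∎

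### B.6 Proof of Theorem 4

The threshold $1/2$ follows from Theorem 1. The other two conditions are linear inequalities in $\gamma$ and hold at $\theta=0$. So, for each $n$, each holds on an interval of values of $\theta$ containing $0$. It therefore suffices to treat $\theta<1$.

Put $\rho=\theta/(1-\theta)$. The claimed thresholds become $\rho=8$ and $\rho=7+5\sqrt2$, the latter being the positive root of $\rho^2=14\rho+1$.

**Two identities.** Write $w(S)=\sum_{l\in S}w_l$. Document $i$ is first within $N\setminus j$ exactly when it is first overall, or second behind $j$. After dividing $\gamma$ by $1-\theta$, we get
$$E_i(w)=(1-\rho(n-2))\frac{w_i}{w(N)}+\rho\sum_{j\ne i}\frac{w_i}{w(N\setminus j)}.$$
Normalize $y(N)=1$. For a vector $v$, put
$$V_i=\sum_{l\ne i}v_l,\quad V_{ij}=\sum_{l\ne i,j}v_l,\quad H_i=V_i^2+\sum_{l\ne i}v_l^2,\quad H_{ij}=V_{ij}^2+\sum_{l\ne i,j}v_l^2,$$
and let $f_V(Y)=1/(Y^2(Y+V))$.

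Since $\frac1{Y+V}-\frac1Y+\frac V{Y^2}=V^2f_V(Y)$, formula (1) with $v=w-y$ gives
$$\Theta(w,y)=\sum_iy_i\Theta_i,\qquad\Theta_i=(1-\rho(n-2))\frac{V_i^2}{1+V_i}+\rho\sum_{j\ne i}V_{ij}^2\,f_{V_{ij}}(1-y_j).\tag{7}$$
By direct differentiation, a single proportional draw from a set $S$ contributes
$$y(S)^{-3}\sum_{i\in S}y_i\Big[v(S\setminus i)^2+\sum_{l\in S\setminus i}v_l^2\Big]$$
to $-v^\top J(y)v$. Hence
$$-v^\top J(y)v=\sum_iy_iQ_i,\qquad Q_i=(1-\rho(n-2))H_i+\rho\sum_{j\ne i}H_{ij}\,f_0(1-y_j).\tag{8}$$
Condition I of Theorem 3 is equivalent to non-negativity of (8) for all $y,v$.

#### B.6.1 Necessity

Let $m=n-2$, $y=(\frac12,\frac12,0,\dots,0)$ and $v=(t,t,\frac1m,\dots,\frac1m)$. Expressions (7) and (8) are continuous at this $y$, so negative values persist at nearby positive weights. Substitution gives
$$\lim_{\eta\downarrow0}\frac{\Theta(y+\eta v,y)}{\eta^2}=(t+1)^2-2\rho(t+1)+\rho\Big(8+\frac1m\Big),$$
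$$-v^\top J(y)v=2t^2+2(1-\rho)t+1+6\rho+\frac{1+8\rho}m.$$
The minima over $t$ are negative, respectively, when
$$\rho>8+\frac1m\qquad\text{and}\qquad\rho^2-14\rho-1>\frac{2+16\rho}m.\tag{9}$$
Letting $m$ grow proves necessity of both thresholds.

#### B.6.2 Compensating a dominant publisher

Suppose $y_1=p>1/2$. Put $q=1-p$ and $\hat y_j=y_j/(2q)$ for $j\ne1$. For $f=f_V$ with $V>-q$, we claim that
$$p\,f(1-y_j)+y_j\,f(q)\ \ge\ p\,f(1-\hat y_j)+y_j\,f(\tfrac12).\tag{10}$$
The interval $[1-\hat y_j,1-y_j]$ has $y_j/q$ times the length of $[\frac12,p]$, and each of its endpoints is at least the corresponding endpoint of $[\frac12,p]$. Since $f$ is convex,
$$f(1-\hat y_j)-f(1-y_j)\le\frac{y_j}q\big(f(\tfrac12)-f(p)\big).$$
Since $Yf(Y)$ is convex, $p(f(\frac12)-f(p))\le q(f(q)-f(\frac12))$. Together these prove (10).

The quantities $V_{ij}^2$ and $H_{ij}$ are non-negative and symmetric in $i,j$. In (7) we also have $V_{1j}>-q$, because $w>0$. By (10), the following *replacement* can only decrease the sums (7) and (8):

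- in $\Theta_1$ and $Q_1$, replace every $y_j$ by $\hat y_j$;
- in $\Theta_i$ and $Q_i$ for $i\ne1$, replace $y_1$ by $1/2$.

The outer factors $y_i$ and the vector $v$ are unchanged. It remains to show that each term is non-negative, after this replacement if a dominant publisher exists.

#### B.6.3 Monotonicity at $\rho=7+5\sqrt2$

Fix $i$. In all cases, the numbers $y_j$, $j\ne i$, that now appear in $Q_i$ sum to at least $1/2$. Put $a_j=(1-y_j)^{-3}-1$, $\Sigma_1=\sum_ja_j$ and $\Sigma_2=\sum_{j<l}a_ja_l$, with all indices different from $i$. Since $H_{ij}=H_i-2V_iv_j$,
$$Q_i=(1-\rho+\rho\Sigma_1)V_i^2-2\rho V_i\sum_ja_jv_j+(1+\rho+\rho\Sigma_1)\sum_jv_j^2.$$
By Cauchy–Schwarz, this is non-negative if $(1+\rho\Sigma_1)^2-\rho^2\ge\rho^2\sum_ja_j^2$. Using $\rho^2=14\rho+1$, that condition reads
$$\Sigma_1+\rho\Sigma_2\ge7.$$
The left side increases in each $y_j$, so we may assume $\sum_jy_j=1/2$.

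Let $c=1/(1-y_j)$. Then $a_j/y_j=c+c^2+c^3\ge3$, and
$$14-\frac{a_j}{y_j}=2c(7+3c+c^2)\big(\tfrac12-y_j\big)\le14\,\frac{a_j}{y_j}\big(\tfrac12-y_j\big).$$
Multiply by $y_j$, sum over $j$, and use $\frac12-y_j=\sum_{l\ne j}y_l\le\frac13\sum_{l\ne j}a_l$. This gives
$$7-\Sigma_1\le\tfrac{28}3\Sigma_2\le\rho\Sigma_2,$$
as required.

#### B.6.4 Non-negativity of $\Theta$ at $\rho=8$

Fix $i$. If $V_i=0$, then $\Theta_i\ge0$, with or without the replacement. Otherwise put
$$D=1+V_i=y_i+\sum_{j\ne i}w_j,\qquad\tau_j=\frac{V_{ij}}{V_i},\qquad\kappa_j=D\,f_{V_{ij}}(1-y_j),\qquad T_j=1-2\tau_j+\kappa_j\tau_j^2.$$
Since $\sum_{j\ne i}\tau_j=n-2$,
$$\Theta_i=\frac{8V_i^2}D\Big(\sum_{j\ne i}T_j-\frac78\Big).$$
So we need $\sum_jT_j\ge7/8$. Let $\chi(t)=2t-t^2$, which is increasing and subadditive on $[0,1]$. Minimizing over $\tau_j$ gives
$$T_j\ge1-\frac1{\kappa_j}=1-(1-y_j)^2\Big(1-\frac{w_j}D\Big)\ge\max\Big\{\chi(y_j),\frac{w_j}D\Big\}.\tag{11}$$

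**Case 1: no replacement, $y_i\le1/2$ and $D\ge1$.** Make three independent draws from $N$: two from the distribution $y$, and one from $(y_i,w_{-i})/D$. Then $1-1/\kappa_j$ is the probability that $j$ is drawn at least once. By the union bound,
$$\sum_jT_j\ge1-y_i^3/D\ge7/8.$$

**Case 2: no replacement, $y_i\le1/2$ and $D<1$.** Let $j$ be the opponent with the largest $y_j$, and put $s=1-y_i-y_j$. If $y_j\le1/4$, then (11) gives $\sum_lT_l\ge\frac74(1-y_i)\ge\frac78$. If $y_j,s\ge1/4$, it gives $\sum_lT_l\ge2\chi(\frac14)=\frac78$.

So assume $s<1/4$. The opponents other than $j$ contribute at least $\chi(s)$. With $\tau=\tau_j$, it suffices to prove
$$2\tau-\kappa_j\tau^2\le\tfrac18+2s-s^2.\tag{12}$$
We may assume $\tau>0$. Put $r=-V_{ij}=(1-D)\tau\in(0,s]$ and $Y=\frac12+s\ge1-y_j$. Then
$$\kappa_j\tau^2\ge\frac{\tau^2}{Y^2}\qquad\text{and}\qquad\kappa_j\tau^2\ge\frac\tau{Y^2}\cdot\frac{\tau-r}{Y-r}.$$

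If $\tau\ge Y$, the last fraction is at least $\tau/Y$. The left side of (12) is then at most
$$Y^3=\tfrac18+\tfrac34s+\tfrac32s^2+s^3,$$
which suffices for $s\le1/4$.

If $\tau<Y$, that fraction decreases in $r$, so it is at least $2(\tau-s)$. The left side of (12) is then at most the concave function
$$\Phi(\tau)=2\tau-\frac{\max\{\tau^2,\ 2\tau(\tau-s)\}}{Y^2}.$$

- For $s\le1/6$, use the second entry of the maximum and $Y^2\ge2s$:
$$\Phi\le\frac{Y^2}2+s+\frac{s^2}{2Y^2}\le\frac18+\frac74s+\frac{s^2}2\le\frac18+2s-s^2.$$
- For $1/6\le s\le1/4$, we have $2s\le Y^2\le3s$. The one-sided derivatives of $\Phi$ at $\tau=2s$ are $2-4s/Y^2\ge0$ and $2-6s/Y^2\le0$, so the maximum is attained there. On this range $2s/Y\ge2s+\frac16$, which is equivalent to $(s-\frac16)(s-\frac14)\le0$. Thus
$$\Phi\le4s-\big(2s+\tfrac16\big)^2=\tfrac18+2s-s^2-3\big(s-\tfrac29\big)^2-\tfrac1{216}.$$

This proves (12), and completes the proof when no publisher is dominant.

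If publisher $1$ is dominant, Cases 1 and 2 also cover her term after the replacement. Indeed, it is her term for the base vector $(\frac12,\hat y_2,\dots,\hat y_n)$ and the opponents' weights $\hat y_j+v_j\ge w_j>0$.

**Case 3: $y_1>1/2$ and $i\ne1$, after the replacement.** Now $\kappa_1=4D/(\frac12+V_{i1})$, while (11) still holds for $l\ne1,i$. We need
$$2\tau_1-\kappa_1\tau_1^2\le\frac18+\sum_{l\ne1,i}T_l.$$
If $D\ge1$, the left side is at most
$$\frac1{\kappa_1}=\frac1{8D}+\frac{V_{i1}}{4D}\le\frac18+\sum_{l\ne1,i}\frac{w_l}D,$$
and (11) applies.

If $D<1$, we may assume $\tau_1>0$. Then $V_{i1}<0$, so $\kappa_1\ge8D$. For $l\ne1,i$, put $\sigma_l=1-\tau_l=v_l/V_i$. These numbers sum to $\tau_1$ and satisfy $(1-D)\sigma_l\le y_l\le\frac12$. We claim that
$$T_l\ge2(1-\sqrt D)\,\sigma_l.$$
This is immediate if $\sigma_l\le0$, so let $\sigma_l>0$.

- For $D\ge1/4$, we have $T_l\ge\chi(y_l)\ge\frac32(1-D)\sigma_l\ge2(1-\sqrt D)\sigma_l$.
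- For $D<1/4$, use $a^2-1\ge2(a-1)$:
$$T_l\ge2\sigma_l-1+\Big(\frac{1-\sigma_l}{1-y_l}\Big)^2\ge2\sigma_l-2\,\frac{\sigma_l-y_l}{1-y_l}\ge(2-4D)\sigma_l\ge2(1-\sqrt D)\sigma_l.$$

Summing the claim over $l$,
$$2\tau_1-\kappa_1\tau_1^2-\sum_{l\ne1,i}T_l\le2\sqrt D\,\tau_1-8D\tau_1^2\le\tfrac18.$$
This completes the proof of Theorem 4. ∎

### B.7 Proof of Proposition 1

Give one publisher the same weight in $w$ and $y$, and send that weight to infinity. Her own terms in $\Theta(w,y)$ and in $\langle F(w)-F(y),w-y\rangle$ are zero. The exposures of the others converge to those under $(\gamma_2,\dots,\gamma_n)$. Their derivatives $F_i$ converge as well, because the $E_i$ are concave in $w_i$ and their limits are differentiable. Thus condition I of Theorem 2 and condition I of Theorem 3 are each inherited when the first position is deleted.

Deleting $K-2$ positions leaves a two-slot vector with $m+2$ publishers and the stated value of $\rho$. For finite $\rho$, apply (9). For $\rho=\infty$, recall from B.6 that failure at one value of $\theta$ implies failure at every larger value. ∎
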